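# A short proof of the Pearson-type properties of a linear correlation between random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puccetti (2022) extended Pearson's correlation to square integrable random vectors of equal dimension with invertible covariance matrices, and showed that its classical properties survive. We give a short, self-contained proof of this theorem under the same assumptions. The proof rests on two identities. The first expresses the shortfall from maximal correlation as the supremum of the expected gains from rematching finitely many copies of the pair. The second expresses the shortfall from correlation one as a mean square. No duality, convex potential, local perturbation of measures, ergodic theorem, compactness argument or matrix optimization is needed.

**MSC:** 62H20 (primary), 49Q22, 60E15.
**Keywords:** multivariate correlation, cyclical monotonicity, optimal coupling, random permutation.

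## 1 Introduction and motivation

Pearson's coefficient is symmetric, lies in $[-1,1]$ and vanishes under independence. For fixed marginals it is largest exactly at comonotonic pairs, and its largest value is one exactly when the marginals are of the same type. Theorem 2.1 of Puccetti (2022) extends these facts to

$$\rho(X,Y)=\frac{\operatorname{tr}(\Sigma_{XY})}{\operatorname{tr}\big((\Sigma_X\Sigma_Y)^{1/2}\big)},$$

where $X$ and $Y$ are square integrable $\mathbb R^d$-valued vectors with invertible covariance matrices $\Sigma_X,\Sigma_Y$ and cross-covariance matrix $\Sigma_{XY}$.

The original proof quotes its two substantial steps. It takes the characterization of optimal couplings from Gangbo and McCann (1996), and the sharp bound on $\operatorname{tr}(\Sigma_{XY})$, with its equality case, from Dowson and Landau (1982) and Olkin and Pukelsheim (1982). Our aim is to prove the whole theorem, these two steps included, from basic probability and linear algebra.

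### Existing proofs

The link between optimality and cyclical monotonicity is surveyed by De Pascale et al. (2023). They describe two methods for showing that an optimal coupling has cyclically monotone support. One is duality. The other removes mass from small neighbourhoods of finitely many points and reinserts it as product measures; see Gangbo and McCann (1996, Theorem 2.3) and, recently, Ehrlacher et al. (2026). For Borel costs, Beiglböck et al. (2009) rearrange a measure on tuples of points.

The converse is usually proved by building the convex potential of Rockafellar (1966) and integrating it together with its conjugate; compare Knott and Smith (1984) and Rüschendorf and Rachev (1990). Beiglböck (2015) avoids potentials by alternating between two couplings and applying the pointwise ergodic theorem. Finite iterated gluing followed by a cyclic shift also occurs in Pinzi (2026, Sect. 3).

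The trace bound, often named after Gelbrich (1990), has elementary proofs as well. Bhatia et al. (2019, Theorem 2) use a rescaling and the Cauchy–Schwarz inequality. Alfonsi and Jourdain (2025) find a basis in which the two covariance matrices share a correlation matrix.

### A rematching approach

We keep the terminology of Puccetti (2022).

**Definition 1.1.** A pair $(X,Y)$ is *c-comonotonic* if

$$\sum_{i=1}^m\langle x_i,y_{\sigma(i)}\rangle\le\sum_{i=1}^m\langle x_i,y_i\rangle \tag{1.1}$$

for all $m\ge2$, all points $(x_1,y_1),\dots,(x_m,y_m)$ in the support of its law, and all permutations $\sigma$ of $\{1,\dots,m\}$. It is *c-countermonotonic* if $(X,-Y)$ is c-comonotonic.

**Definition 1.2.** The vectors $X$ and $Y$ are *of the same type* if $Y\overset{\mathrm d}{=}BX+b$ for some symmetric positive definite matrix $B$ and some $b\in\mathbb R^d$.

For points $z_i=(x_i,y_i)$, the average gain from the best rematching is

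$$g_m(z_1,\dots,z_m)=\frac1m\max_\sigma\sum_{i=1}^m\langle x_i,\,y_{\sigma(i)}-y_i\rangle. \tag{1.2}$$

The function $g_m$ is continuous and nonnegative, and it is unchanged by a common translation of the points. A pair with support $\Gamma$ is c-comonotonic exactly when $g_m$ vanishes on $\Gamma^m$ for every $m\ge2$.

We evaluate $g_m$ at *random* points, each distributed as $(X,Y)$. Rematching them and then picking one pair at random preserves the marginals, even if the permutation depends on the points. Thus any expected gain yields a better coupling directly.

#### Summary and some caveats

Lemma 1.1 below turns this observation into an exact formula. Section 2 proves the theorem, and Section 3 compares the proof with the earlier ones.

Several ingredients are borrowed. The alternating chain in Lemma 1.1 is a finite form of the construction of Beiglböck (2015); see also Pinzi (2026). The rescaling behind (2.3) is that of Bhatia et al. (2019), applied to vectors. Up to a constant factor, $g_m$ is the empirical Monge gap of Uscidda and Cuturi (2023), and averaging sample matchings to form a coupling is familiar from minibatch transport (Fatras et al., 2020).

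Our contribution is to join these ideas in formula (1.3), which we have not seen stated, and to deduce from it both directions of the optimality criterion and the strict signs of the extreme correlations.

### Notation and preliminaries

A *coupling* of two laws $F,G$ on $\mathbb R^d$ is a pair $(X,Y)$, on any probability space, with $X\sim F$ and $Y\sim G$. For laws with finite second moments, put

$$M(F,G)=\sup\{\mathbb E\langle X,Y\rangle;\ X\sim F,\ Y\sim G\}.$$

This is finite by the Cauchy–Schwarz inequality. The *support* of a law consists of the points whose open neighbourhoods all have positive probability, and it has probability one.

A matrix is *strictly positive* if it is symmetric and positive definite. The exponent $1/2$ denotes the principal square root, whose eigenvalues have positive real part.

We use three textbook facts.

- A strictly positive matrix has exactly one strictly positive square root.
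- A law on $\mathbb R^d$ is determined by its characteristic function.
- Conditional distributions exist: for any pair $(X,Y)$ of random vectors there is a probability kernel $\kappa$ such that drawing $x$ from the law of $X$, and then $y$ from $\kappa(x,\cdot)$, produces the law of $(X,Y)$.

**Lemma 1.1** (Rematching formula). *For square integrable $\mathbb R^d$-valued vectors $X\sim F$ and $Y\sim G$,*

$$M(F,G)-\mathbb E\langle X,Y\rangle=\sup\ \mathbb E\,g_m(Z_1,\dots,Z_m), \tag{1.3}$$

*where the supremum runs over all $m\ge2$ and all families of pairs $Z_i=(X_i,Y_i)\overset{\mathrm d}{=}(X,Y)$, independent or not.*

*Proof.* Given such a family, let $\tau$ be the lexicographically first permutation attaining the maximum in $g_m(Z_1,\dots,Z_m)$. Let $K$ be uniform on $\{1,\dots,m\}$ and independent of the family. Then $X_K\sim F$. Also $Y_{\tau(K)}\sim G$, since for every Borel set $C$,

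$$\mathbb P(Y_{\tau(K)}\in C)=\frac1m\,\mathbb E\sum_{i=1}^m\mathbf 1_C(Y_{\tau(i)})=\frac1m\,\mathbb E\sum_{i=1}^m\mathbf 1_C(Y_i)=G(C).$$

Therefore

$$M(F,G)\ge\mathbb E\langle X_K,Y_{\tau(K)}\rangle=\mathbb E\langle X,Y\rangle+\mathbb E\,g_m(Z_1,\dots,Z_m),$$

which is the inequality "$\ge$" in (1.3).

For the other inequality, let $(\tilde X,\tilde Y)$ be any coupling of $F$ and $G$. Starting from $X_1\sim F$, draw $Y_1,X_2,Y_2,\dots,X_m,Y_m$ in turn. Draw $Y_i$ from the conditional law of $Y$ given $X$, evaluated at $X_i$. Draw $X_{i+1}$ from the conditional law of $\tilde X$ given $\tilde Y$, evaluated at $Y_i$. By induction,

$$Z_i=(X_i,Y_i)\overset{\mathrm d}{=}(X,Y),\qquad (X_{i+1},Y_i)\overset{\mathrm d}{=}(\tilde X,\tilde Y).$$

Matching $X_{i+1}$ with $Y_i$ for $i<m$, and $X_1$ with $Y_m$, gives

$$\mathbb E\,g_m(Z_1,\dots,Z_m)\ge\frac{m-1}{m}\,\mathbb E\langle\tilde X,\tilde Y\rangle+\frac1m\,\mathbb E\langle X_1,Y_m\rangle-\mathbb E\langle X,Y\rangle. \tag{1.4}$$

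Here $|\mathbb E\langle X_1,Y_m\rangle|\le(\mathbb E\|X\|^2\,\mathbb E\|Y\|^2)^{1/2}$ for every $m$. Let $m\to\infty$, and then take the supremum over $(\tilde X,\tilde Y)$. □

## 2 Properties of the linear correlation

**Definition 2.1** (Puccetti, 2022). The correlation of two square integrable $\mathbb R^d$-valued vectors $X,Y$ with invertible covariance matrices is

$$\rho(X,Y)=\frac{\operatorname{tr}(\Sigma_{XY})}{s},\qquad s=\operatorname{tr}\big((\Sigma_X\Sigma_Y)^{1/2}\big). \tag{2.1}$$

The original statement calls $\Sigma_X$ and $\Sigma_Y$ correlation matrices, but they are defined there as covariance matrices. We impose no condition on their diagonals.

**Remark 2.1** (The denominator). Put $R=\Sigma_X^{1/2}$. The equation $A\Sigma_XA=\Sigma_Y$ is equivalent to $(RAR)^2=R\Sigma_YR$. It therefore has exactly one strictly positive solution,

$$A=R^{-1}(R\Sigma_YR)^{1/2}R^{-1}.$$

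The matrix $\Sigma_XA=R(RAR)R^{-1}$ has positive eigenvalues and its square is $\Sigma_X\Sigma_Y$, so it is the principal root in (2.1). Since $A\Sigma_X=\Sigma_YA^{-1}$,

$$s=\operatorname{tr}(\Sigma_XA)=\operatorname{tr}(\Sigma_YA^{-1})>0. \tag{2.2}$$

**Theorem 2.1** (Puccetti, 2022). *Let $X\sim F$ and $Y\sim G$ be square integrable $\mathbb R^d$-valued vectors with invertible covariance matrices. Let $\rho_{\min}$ and $\rho_{\max}$ be the infimum and the supremum of $\rho$ over all couplings of $F$ and $G$. Then:*

P1. *$\rho(X,Y)=\rho(Y,X)$.*

P2. *$\rho(\alpha_1X+\beta_1,\alpha_2Y+\beta_2)=\operatorname{sign}(\alpha_1\alpha_2)\,\rho(X,Y)$ for all nonzero reals $\alpha_1,\alpha_2$ and all $\beta_1,\beta_2\in\mathbb R^d$.*

P3. *$-1\le\rho_{\min}\le\rho(X,Y)\le\rho_{\max}\le1$, and*

- *(a) $\rho_{\min}<0<\rho_{\max}$;*
- *(b) $\rho(X,Y)=\rho_{\max}$ exactly when $(X,Y)$ is c-comonotonic;*
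- *(c) $\rho(X,Y)=\rho_{\min}$ exactly when $(X,Y)$ is c-countermonotonic;*
- *(d) $\rho_{\max}=1$ exactly when $X$ and $Y$ are of the same type;*
- *(e) $\rho_{\min}=-1$ exactly when $X$ and $-Y$ are of the same type.*

P4. *Independence of $X$ and $Y$ implies $\rho(X,Y)=0$, but not conversely.*

*Proof.* **P1, P2 and P4.** Exchanging $X$ and $Y$ transposes $\Sigma_{XY}$ and replaces $A$ by $A^{-1}$, so (2.2) gives P1. The maps in P2 multiply the numerator of (2.1) by $\alpha_1\alpha_2$ and the denominator by $|\alpha_1\alpha_2|$. Independence gives $\Sigma_{XY}=0$. The same holds for the dependent pair $(X,\varepsilon X)$, with $X$ standard Gaussian and $\varepsilon$ an independent fair sign.

**Reductions for P3.** By P2, replacing $Y$ by $-Y$ changes the sign of every correlation. It is thus enough to prove the assertions about $\rho_{\max}$. Translations affect neither $\rho$, nor c-comonotonicity, nor type, so we assume $\mathbb EX=\mathbb EY=0$. Then $s\rho(X,Y)=\mathbb E\langle X,Y\rangle$, and the left side of (1.3) equals $s(\rho_{\max}-\rho(X,Y))$.

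**P3b.** Let $\Gamma$ be the support of $(X,Y)$. All copies $Z_i$ lie in $\Gamma$ almost surely. If the pair is c-comonotonic, every expectation on the right of (1.3) therefore vanishes, and $\rho(X,Y)=\rho_{\max}$.

Otherwise some $g_m$ is positive at a point of $\Gamma^m$, and hence on a product of open sets containing that point. Independent copies $(Z_1,\dots,Z_m)$ fall in this product with positive probability. So the right side of (1.3) is positive, and $\rho(X,Y)<\rho_{\max}$.

**P3a.** Apply (1.3) to the independent coupling, which has correlation zero. For two independent copies of it,

$$g_2(Z_1,Z_2)=\tfrac12\max(D,0),\qquad D=\langle X_1-X_2,\,Y_2-Y_1\rangle.$$

We have $\mathbb ED=0$ and $\mathbb ED^2=4\operatorname{tr}(\Sigma_X\Sigma_Y)=4\operatorname{tr}(R\Sigma_YR)>0$. Hence $\mathbb P(D>0)>0$, and $s\rho_{\max}\ge\mathbb E\,g_2(Z_1,Z_2)>0$.

**The bound $\rho_{\max}\le1$.** For any coupling $(X,Y)$, put

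$$U=s^{-1/2}A^{1/2}X,\qquad V=s^{-1/2}A^{-1/2}Y.$$

Then $\mathbb E\langle U,V\rangle=\rho(X,Y)$, and $\mathbb E\|U\|^2=\mathbb E\|V\|^2=1$ by (2.2). Thus

$$1-\rho(X,Y)=\tfrac12\,\mathbb E\|U-V\|^2\ge0. \tag{2.3}$$

**P3d.** Suppose that $Y\overset{\mathrm d}{=}BX+b$ with $B$ strictly positive. Comparing means and covariances gives $b=0$ and $B\Sigma_XB=\Sigma_Y$, so $B=A$. Hence $(X,AX)$ is a coupling of $F$ and $G$. It has $U=V$, and so $\rho_{\max}=1$.

Conversely, by (2.3), every coupling and every $t\in\mathbb R^d$ satisfy

$$\big|\mathbb Ee^{\mathrm i\langle t,U\rangle}-\mathbb Ee^{\mathrm i\langle t,V\rangle}\big|\le\|t\|\,\mathbb E\|U-V\|\le\|t\|\sqrt{2-2\rho(X,Y)}.$$

The left side does not depend on the coupling, so it vanishes if $\rho_{\max}=1$. Then $U\overset{\mathrm d}{=}V$, and multiplying by $s^{1/2}A^{1/2}$ gives $AX\overset{\mathrm d}{=}Y$. □

**Remark 2.2** (Attainment). Neither the statement nor the proof requires $\rho_{\max}$ to be attained. Attainment, which is noted within the original proof, follows in the usual way. The laws of the couplings form a tight, weakly closed set, which is compact by Prokhorov's theorem. By (2.3), $1-\rho$ is the integral of a fixed nonnegative continuous function, so it is lower semicontinuous and has a minimum. Reflection handles $\rho_{\min}$, and mixtures give all intermediate values.

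Because the chain in Lemma 1.1 is finite, the proof also gives a quantitative form of P3b.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, suppose that (1.1) holds on the support of $(X,Y)$ for one fixed $m\ge2$ and all permutations. Then*

$$\rho_{\max}-\rho(X,Y)\le\frac{\rho_{\max}-\rho_{\min}}{m}\le\frac2m.$$

*Proof.* Centre the vectors. The left side of (1.4) is zero. Since $(X_1,Y_m)$ is a coupling of $F$ and $G$, we have $\mathbb E\langle X_1,Y_m\rangle\ge s\rho_{\min}$. Divide (1.4) by $s$ and take the supremum over $(\tilde X,\tilde Y)$. □

**Example 2.1.** Let $X$ be standard Gaussian in $\mathbb R^2$ and let $Y=QX$, with $Q$ the rotation by a right angle. Since $\langle x,Qx\rangle=0$ for all $x$, we have $\rho(X,Y)=0$, and (1.1) holds for $m=2$. The couplings $(X,X)$ and $(X,-X)$ show that $\rho_{\max}=-\rho_{\min}=1$. So Corollary 2.2 is sharp for $m=2$, and two copies do not suffice in (1.3).

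## 3 Final discussion and further extensions

**Comparison with earlier proofs**

One can also obtain a self-contained proof of Theorem 2.1 by assembling the arguments recalled in Section 1. The table shows what replaces each of them.

| Step | Earlier arguments | Present argument |
|---|---|---|
| Optimal implies c-comonotonic | Duality; or restrict the law to neighbourhoods, form products of their marginals, and choose a small weight so that the perturbed measure is a better coupling | Rematch a sample and pick one pair at random |
| c-comonotonic implies optimal | A convex potential, its conjugate and their integrability; or an infinite stationary sequence and the ergodic theorem | One expectation along a finite chain |
| $\rho_{\max}>0$ | Subdifferentials of convex functions, in the original proof | Formula (1.3) with $m=2$ |
| $\rho_{\max}\le1$ and its equality case | An extremal problem for block covariance matrices, its maximizer, and existence of an optimal coupling | The square (2.3) and characteristic functions |

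The first three rows are now consequences of a single formula. Several of the cited works treat far more general costs than the inner product, and we do not recover that generality. We use continuity to pass from samples to the support, and finite second moments to bound the term that closes the chain. Both are available under the hypotheses of Theorem 2.1.

**Non-invertible covariance matrices**

Invertibility plays no part in Lemma 1.1. The argument for P3b therefore shows, for all square integrable $\mathbb R^d$-valued vectors, that $\mathbb E\langle X,Y\rangle=M(F,G)$ exactly when $(X,Y)$ is c-comonotonic. For centred laws, the argument for P3a gives $M(F,G)>0$ whenever $\operatorname{tr}(\Sigma_X\Sigma_Y)>0$. Our proof of P3d does use both inverses, through $A$ and $A^{-1}$. For the trace bound in the singular case, see Alfonsi and Jourdain (2025).
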